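# A Storage–Communication Trade-off for SHAP Values of Secret-Shared Decision Tree Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The `XorSHAP` protocol of Jetchev and Vuille explains a secret-shared tree ensemble at a communication cost that grows with the whole model, for every sample. We ask how much of this cost can be avoided if the parties store a larger sharing once. We consider information-theoretic, full-threshold sharings of the covers and leaf weights, with public splits and a public sample. Take $T$ full trees of depth $D$ in which no feature repeats along a path, and let $N=T2^D$. With shares of $s$ bits, the worst-case communication for one SHAP value at accuracy $2^{-7D}$ is $N^2/s$, up to factors polynomial in $D+\log T$, for all $s$ from about $N$ to $T4^D/64$. The upper bound is a perfectly secure semi-honest protocol using Beaver triples. The lower bound uses an ensemble with $\Theta(N)$ features. It is unconditional, allows nonlinear sharings, and holds even for insecure protocols with unlimited independent correlated randomness. We also find the exact point where the trade-off ends, for fixed depth, a fixed prime field, and distinct features at all nodes. With $\frac23(4^D-1)$ field elements per tree, shares of all SHAP values need no communication. With any smaller constant fraction of that storage, they need $\Omega(T)$ bits.

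**Keywords:** SHAP values, decision tree ensembles, secure multiparty computation, secret sharing, communication lower bounds

## 1 Introduction

### 1.1 Motivation

The SHAP values of a decision tree depend on its *covers*, the numbers of training samples that reach its nodes. When several organizations train a model together, these counts are statistics of their joint data. They may have to stay secret even if the splits are published.

Jetchev and Vuille [JV23] compute SHAP values from an additively shared model in the full-threshold setting. Their protocol `XorSHAP` uses $O(T\max(M,2^D)D2^D)$ multiplications per sample for $T$ trees of depth $D$ on $M$ features. In their benchmarks the network traffic grows linearly with $T$.

A model is shared once and explained many times, so its stored form deserves attention. For predictions the matter is simple. If the splits and the sample are public, each party adds up its shares of the weights of the leaves that the sample reaches, and no message is needed. Explanations can be made silent too, by sharing a table with $2^D$ entries for each leaf, but this squares the size of a tree. We ask what lies between the two extremes.

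> *If each party may store $s$ bits, produced by an arbitrary private encoding of the model, how much communication does an explanation need?*

A lower bound for plain additive shares does not answer this question, since the table already evades it. The bound must hold for every encoding.

### 1.2 Our contributions

Throughout, the splits and the sample are public, and the covers and weights are hidden information-theoretically from every proper coalition. Write $N=T2^D$ for the number of leaves of $T$ full trees of depth $D$.

**A lower bound for every sharing (Theorem 1).** We exhibit an ensemble with at most $N$ features and the following property. If some party stores $s$ bits, with $N/16\le s\le T4^D/64$, then every protocol that computes one SHAP value to accuracy $2^{-7D}$ with $C$ bits of communication satisfies
$$s\,(C+3)=\Omega(N^2/D^4).$$
The protocol may have any number of rounds, err with probability $1/4$, and reveal anything. It may use any amount of correlated randomness that is independent of the model and the shares. The bound persists when the splits and the sample are also hidden, as in `XorSHAP`.

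**A matching protocol (Theorem 2).** Suppose that no feature repeats along a path. For each $0\le h\le D$, storing $O(N2^h)$ field elements allows one SHAP value to be computed securely with $O(DN/2^h)$ multiplications. So the optimal communication is $N^2/s$, up to factors polynomial in $D+\log T$ (Corollary 1).

**An exact threshold (Theorem 3).** Fix a prime field and a tree with distinct features at all nodes, and take $T$ copies on disjoint features. Shares of all SHAP values can be computed silently from $\sum_v 2^{\mathrm{depth}(v)+1}$ field elements per tree, where $v$ runs over the split nodes. Any constant-factor saving in storage forces $\Omega(T)$ communication.

The lower bound turns a protocol into a silent guess that has an exponentially small advantage. Privacy lets us chain many sharings together while keeping only two shares, and the Cauchy–Schwarz inequality lets us combine many samples. Eventually the two shares are too short to account for the advantage.

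The difficulty is that nodes high in a tree are few, so the accumulated models and samples might all agree there. We exclude this one level at a time, from the top down. Each level is treated while the advantage still exceeds the probability of such an agreement.

### 1.3 Prior art

The closest work is [JV23], which gives a protocol and no lower bound. It also hides the splits and the sample, so Theorem 2 is not a replacement for it.

The values we compute are those of `TreeSHAP` [LEL18]. Algorithms with $O(ND)$ operations appear in [KMSW21, YXBR22], and a recent quadrature version in [WMY26]. Tables indexed by the subsets of a path are due to Yang [Yan21]. Theorem 2 combines such tables on the lower levels with the familiar polynomial recursion on the upper levels. Our main contribution is that no private encoding does substantially better.

Silent evaluation with additive outputs is function secret sharing [BGI15]. Its information-theoretic limits are closely related to those of two-query locally decodable codes [KdW04]. The extension to longer answers in [WdW05] loses a factor exponential in the answer length, whereas we need bounds for thousands of bits and beyond. For computational privacy, Gilboa and Weber [GW26] derive lower bounds on black-box function secret sharing from dynamic data structures.

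The communication of unconditionally secure computation with preprocessing is studied in [DNPR16, DLN19, Cou19]. We know of no earlier bound that trades the size of an arbitrary sharing against the communication of an explanation.

Our tools have standard origins. Iterated Cauchy–Schwarz arguments in communication complexity go back to [BNS92], and the sums that we obtain resemble the grid norms of [KLM24]. Conditionally independent copies are used as in [ZY98].

### 1.4 Organization of the paper

Section 2 fixes the definitions. Section 3 proves the lower bound, and Section 4 gives the matching protocol and its complexity. Section 5 determines the exact threshold.

## 2 Background and Preliminaries

### 2.1 SHAP values for decision trees

Each split node of a binary tree tests one feature against a threshold. Each leaf $\ell$ has a weight $w_\ell$, and each node has a cover, which we assume to be positive. The root has depth $0$. We call a tree *path-distinct* if no feature is tested twice on a path from the root.

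For an edge $e$ we use the following notation:

- $j(e)$ is the feature tested at its upper end;
- $z_e$ is the cover of its lower end divided by the cover of its upper end;
- $o_e\in\{0,1\}$ equals $1$ if the test at its upper end sends the sample $x$ along $e$.

On the two edges leaving a node, both $z$ and $o$ sum to $1$. For a set $B$ of edges, put $z^B=\prod_{e\in B}z_e$ and $o^B=\prod_{e\in B}o_e$.

Let $P_v$ be the set of edges from the root to a node $v$. For a set $S$ of features, define
$$W_{v,S}=\prod_{e\in P_v,\ j(e)\in S}o_e\prod_{e\in P_v,\ j(e)\notin S}z_e,\qquad f_S=\sum_\ell w_\ell W_{\ell,S},$$
where $\ell$ runs over all leaves of the ensemble. The SHAP value $\phi_i$ is the Shapley value of feature $i$ in the game $S\mapsto f_S$, as in [JV23]. We use Owen's integral form [Owe72], with $q_e(t)=to_e+(1-t)z_e$.

**Lemma 1.** *In a path-distinct tree, the Shapley value of $i$ in the game $S\mapsto W_{v,S}$ is zero if no edge of $P_v$ tests $i$. If $e\in P_v$ tests $i$, it is*
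$$(o_e-z_e)\int_0^1\prod_{e'\in P_v\setminus\{e\}}q_{e'}(t)\,dt .$$

*Proof.* The Shapley weight of $S$ equals $\int_0^1t^{|S|}(1-t)^{M-1-|S|}dt$. So the value is the integral over $t$ of the expected marginal contribution of $i$, when every other feature joins $S$ independently with probability $t$. The factors of $W_{v,S}$ are then independent, with means $q_{e'}(t)$. ∎

The same formula defines $\phi_i$ over $\mathbb F_p$ for any prime $p>D$ that divides no cover.

### 2.2 Secure Multiparty Computation with stored shares

The *secret* $\theta$ consists of the covers and the weights. There are at least two parties.

**Definition 1.** A *sharing* is a randomized map from $\theta$ to one bit string of fixed length for each party. For any two secrets and any coalition that omits a party, the two distributions of the coalition's shares must be within statistical distance $1/16$.

The map need not be linear or efficient. A share represents everything that a party retains from an arbitrary setup phase.

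**Definition 2.** A *protocol of cost $C$* takes the shares and a public query. The parties may use correlated randomness that is independent of the secret and the shares. They exchange at most $C$ bits in total, following a public schedule, and then one of them gives an answer. For every secret and query, the answer must be correct with probability at least $3/4$, over the sharing and all coins.

Definition 2 asks for no security, which makes the lower bounds stronger. The independence condition is essential. Dealer material that is correlated with the stored shares counts as storage, and the dealer keeps no such state for later use. Fresh Beaver triples [Bea91] are free.

## 3 The Lower Bound

### 3.1 Notations

Let $p$ be an odd prime and $\omega=\exp(2\pi\sqrt{-1}/p)$. Let $g:\Theta\times X\to\mathbb F_p$ be a function on finite sets, and let $\mu$ and $\nu$ be distributions on $\Theta$ and $X$.

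A triple $(\theta,k,k')$ of finitely supported random variables is *admissible* if:

- $\theta\sim\mu$;
- each of $k$ and $k'$, taken alone, is independent of $\theta$;
- $k$ takes at most $2^s$ values.

Define
$$\mathrm{adv}_s(g;\mu,\nu)=\sup\ \Big|\,\mathbb E\big[u(k,x)\,u'(k',x)\,\omega^{g(\theta,x)}\big]\Big| .$$
The supremum is over admissible triples and complex functions $u,u'$ of modulus at most $1$. The query $x\sim\nu$ is independent of the triple.

For $m$ a power of two, define signs by $\varepsilon_1=1$ and $\varepsilon_{m+i}=-\varepsilon_i$ for $1\le i\le m$. On lists of $m$ secrets and $m$ queries, put
$$g_m(\boldsymbol\theta,\mathbf x)=\sum_{i,j=1}^m\varepsilon_i\varepsilon_j\,g(\theta^{(j)},x^{(i)}).$$
Identifying a pair of lists with their concatenation, we have $(g_m)_2=g_{2m}$.

### 3.2 Four properties of the advantage

**Lemma 2 (protocols).** *Suppose that some party's share has at most $s$ bits and that a protocol of cost $C$ computes $g$. Then $\mathrm{adv}_s(g;\mu,\nu)\ge2^{-C-2}$ for all $\mu,\nu$.*

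*Proof.* Let $k$ be the short share and $k'$ the tuple of all other shares. Fix a reference secret. Given $\theta\sim\mu$, use a maximal coupling to alter $k$, with probability at most $1/16$, so that it has its distribution under the reference secret. Do the same for $k'$. The resulting triple is admissible, and the protocol run on it is correct with probability at least $5/8$.

Fix all coins and correlated randomness so that the average success probability remains at least $5/8$. If $\hat g$ is the answer, then $\mathrm{Re}\,\mathbb E[\omega^{g-\hat g}]\ge5/8-3/8=1/4$.

Split this expectation according to the transcript between the holder of $k$ and the other parties. There are at most $2^C$ transcripts. For a fixed transcript, its indicator is a function of $(k,x)$ times a function of $(k',x)$, and $\hat g$ is a function of one of these two pairs. So every term has the form in the definition of the advantage, and one of them has modulus at least $2^{-C-2}$. ∎

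**Lemma 3 (doubling).** $\mathrm{adv}_s(g_2;\mu\times\mu,\nu\times\nu)\ge\mathrm{adv}_s(g;\mu,\nu)^4$.

*Proof.* Take an admissible triple and functions $u,u'$ that achieve a value $\gamma$.

First we double the secret. Given $k'$, draw a conditionally independent copy $(\tilde\theta,\tilde k)$ of $(\theta,k)$. The conditional law of $\tilde\theta$ given $(\theta,k,k')$ is that of $\theta$ given $k'$, namely $\mu$. Thus $\theta,\tilde\theta,k$ are mutually independent, and by symmetry so are $\theta,\tilde\theta,\tilde k$. Hence $((\theta,\tilde\theta),k,\tilde k)$ is admissible for $\mu\times\mu$. By Cauchy–Schwarz,
$$\gamma^2\le\mathbb E_{k',x}\Big|\mathbb E\big[u(k,x)\,\omega^{g(\theta,x)}\,\big|\,k',x\big]\Big|^2=\mathbb E\Big[u(k,x)\,\overline{u(\tilde k,x)}\,\omega^{g(\theta,x)-g(\tilde\theta,x)}\Big].$$

Now we double the query. Let $F(x)$ be the expression inside the last expectation, and apply Cauchy–Schwarz to the variables other than $x$. For an independent $\tilde x\sim\nu$ this gives $\gamma^4\le\mathbb E[F(x)\overline{F(\tilde x)}]$. The product is $\omega^{g_2}$ times a function of $(k,x,\tilde x)$ times a function of $(\tilde k,x,\tilde x)$, both of modulus at most $1$. ∎

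**Lemma 4 (conditioning).** *Conditioning $\mu$, or $\nu$, on an event of probability at least $1-\beta$ lowers the advantage by at most $\beta$.*

*Proof.* Conditioning on an event determined by $\theta$ keeps each of $k,k'$ independent of $\theta$. Conditioning on an event determined by $x$ does not affect the triple. Discarding the complement changes the expectation by at most $\beta$, and renormalizing can only increase its modulus. ∎

**Lemma 5 (counting).** *For independent $x,x'\sim\nu$ and $\theta\sim\mu$,*
$$\mathrm{adv}_s(g;\mu,\nu)^2\le2^s\ \mathbb E_{x,x'}\Big|\mathbb E_\theta\,\omega^{g(\theta,x)-g(\theta,x')}\Big| .$$

*Proof.* Apply Cauchy–Schwarz, and then replace the actual value of $k$ by a sum over all its possible values $\kappa$. An achieved value $\gamma$ therefore satisfies
$$\gamma^2\le\sum_\kappa\mathbb E_{\theta,k'}\Big|\mathbb E_x\,u(\kappa,x)\,u'(k',x)\,\omega^{g(\theta,x)}\Big|^2 .$$
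Expand the square. Since $k'$ is independent of $\theta$, the expectation over $\theta$ factors out, and the other factors have modulus at most $1$. ∎

### 3.3 A hard ensemble

Let $\mathcal E_{T,D}$ consist of $T$ full trees of depth $D$. All roots test feature $1$, and every other split node tests a feature of its own. The ensemble is path-distinct and has $1+T(2^D-2)$ features.

Fix $1\le h\le D-2$, and put $d=D-1-h$ and $n=T2^d$. We divide the split nodes into three classes:

- *Upper* nodes have depth less than $d$.
- *Active* nodes have depth $d+j$ with $0\le j<h$. There are $n2^j$ of them at *level* $j$.
- *Terminal* nodes have depth $D-1$. There are $n2^h=N/2$ of them.

By Bertrand's postulate, choose a prime $p$ with $9^D<p<2\cdot9^D$.

**Secrets.** At upper and terminal nodes, both cover ratios are $1/2$. Each active node $v$ carries a bit $a_v$, and its left and right ratios are $(1+a_v)/3$ and $(2-a_v)/3$. With root cover $2^{d+1}3^h\le3^D$, all covers are positive integers. Each terminal node $\tau$ carries a number $w_\tau\in\{0,\dots,p-1\}$, and its left and right leaves have weights $w_\tau/p$ and $-w_\tau/p$.

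**Samples.** The sample goes left at all upper nodes. It has one free bit at each active node, its direction there. At a terminal node $\tau$ it has a free sign $\xi_\tau$, equal to $+1$ for left and $-1$ for right.

Consider the $h$ edges that leave active nodes on the path to $\tau$. Let $o_\tau\in\{0,1\}^h$ list their indicators $o_e$, and let $y_\tau\in\{1,2\}^h$ list the numbers $3z_e$. These vectors are bijective functions of the sample's bits and of the secret's bits, respectively, at the active ancestors of $\tau$.

**Lemma 6.** *There are matrices $K_\tau$, indexed by $\{0,1\}^h\times\{1,2\}^h$ and invertible over $\mathbb F_p$, such that any approximation of $\phi_1$ within $2^{-7D}$ determines*
$$g(\theta,x)=\sum_\tau\xi_\tau\,w_\tau\,K_\tau(o_\tau,y_\tau)\in\mathbb F_p .$$

*Proof.* We apply Lemma 1 to the two leaves below $\tau$.

- The root edge contributes $\pm1/2$.
- The other $d-1$ upper edges contribute $2^{-(d-1)}A_\tau(t)$, where $A_\tau$ is a fixed product of factors $1+t$ and $1-t$.
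- The two leaves together contribute $t\,\xi_\tau w_\tau/p$.
- The active edges contribute $3^{-h}\sum_{B\subseteq[h]}(3t)^{|B|}(1-t)^{h-|B|}\,o_\tau^B\,y_\tau^{[h]\setminus B}$.

Let $\Lambda=\mathrm{lcm}(1,\dots,D)$, which is less than $3^D$ [Han72]. With the sign of the root edge, define
$$c_{\tau,r}=\pm\Lambda\,3^r\int_0^1A_\tau(t)\,t^{r+1}(1-t)^{h-r}dt,\qquad K_\tau(o,y)=\sum_{B\subseteq[h]}c_{\tau,|B|}\,o^B\,y^{[h]\setminus B}.$$
Then
$$p\,2^d3^h\Lambda\,\phi_1=\sum_\tau\xi_\tau w_\tau K_\tau(o_\tau,y_\tau).$$

The integrand defining $c_{\tau,r}$ has integer coefficients and degree $D-1$, and it is positive on $(0,1)$. So $c_{\tau,r}$ is a nonzero integer. Its absolute value is at most $\Lambda3^h2^{d-1}<p$, so it is nonzero modulo $p$.

The matrices $(o^B)_{o,B}$ and $(y^{[h]\setminus B})_{y,B}$ are Kronecker powers of $2\times2$ matrices of determinant $\pm1$. Hence $K_\tau$ is a product of three invertible matrices.

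Finally, $p\,2^d3^h\Lambda<\frac23\,81^D<\frac12\,2^{7D}$. Scaling an approximation of $\phi_1$ and rounding it therefore recovers the integer sum. ∎

### 3.4 Spreading a list over the paths

Consider a list of $m$ secrets, or of $m$ samples. It assigns $m$ bits to every active node.

Let $v$ be a node of depth $d+j$, where $0\le j\le h$. Each member of the list determines a pattern in $\{0,1\}^j$ on the $j$ active proper ancestors of $v$. Let $\rho_v$ be the empirical distribution of these $m$ patterns.

Define $\Delta_j$ as the average, over the nodes $v$ of depth $d+j$, of the statistical distance from $\rho_v$ to the uniform distribution. Thus $\Delta_0=0$, and $\Delta_j$ depends only on the bits at levels below $j$, that is, levels $0,\dots,j-1$.

**Lemma 7.**

1. *For the concatenation of two lists of equal length, $\Delta_j$ is at most the average of its values on the two lists.*
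2. *Let $j<h$ and $\eta>0$. Fix the bits at levels $0,\dots,j-1$, and choose those at level $j$ independently and uniformly. Then*
$$\Pr\Big[\Delta_{j+1}>\Delta_j+\tfrac12\sqrt{2^j/m}+\eta\Big]\le\exp(-2\eta^2mn2^j).$$

*Proof.* The first claim is the convexity of statistical distance.

For the second, take $v$ at level $j$. Suppose that a pattern $\pi$ occurs $m_\pi$ times on its ancestors, and that $m'_\pi$ of these occurrences have bit $1$ at $v$. Both children of $v$ have the same empirical distribution. Its distance from the product of $\rho_v$ and a uniform bit is
$$Y_v=\frac1m\sum_\pi|m'_\pi-m_\pi/2|.$$
By the triangle inequality, $\Delta_{j+1}\le\Delta_j+Y$, where $Y$ is the average of the $Y_v$. Also
$$\mathbb E\,Y_v\le\frac1{2m}\sum_\pi\sqrt{m_\pi}\le\frac12\sqrt{2^j/m}.$$
The variable $Y$ depends on $mn2^j$ independent bits, and each bit changes it by at most $1/(mn2^j)$. McDiarmid's inequality [McD89] gives the claim. ∎

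Call a distribution on lists *$j$-spread* if both of the following hold:

- $\Delta_j\le j/(16h)$ on its whole support.
- The bits at levels $j,\dots,h-1$ and all the $w_\tau$ (for secrets) or $\xi_\tau$ (for samples) are uniform, mutually independent, and independent of the bits at levels $0,\dots,j-1$.

By Lemma 7(1), the product of a $j$-spread distribution with itself is $j$-spread.

**Lemma 8.** *If $\mu$ and $\nu$ are $h$-spread distributions on lists of length $m$, then*
$$\mathrm{adv}_s(g_m;\mu,\nu)^2\le2^{\,s-n4^h/4}.$$

*Proof.* We bound the right-hand side of Lemma 5. The difference $g_m(\boldsymbol\theta,\mathbf x)-g_m(\boldsymbol\theta,\mathbf x')$ is linear in the independent uniform variables $w^{(j)}_\tau\in\mathbb F_p$. Averaging over them gives $1$ if all their coefficients vanish, and $0$ otherwise. So it suffices to show that all coefficients vanish with probability at most $2^{-n4^h/4}$.

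Fix $\mathbf x'$, and fix the active bits of $\boldsymbol\theta$ and $\mathbf x$. The coefficients belonging to $\tau$ vanish exactly when
$$\sum_{i=1}^m\varepsilon_i\,\xi^{(i)}_\tau\,K_\tau(o^{(i)}_\tau,y^{(j)}_\tau)=b_{\tau,j}\qquad(1\le j\le m),$$
where the $b_{\tau,j}$ are now constants. If this linear system has rank $r_\tau$, uniform signs $\xi^{(i)}_\tau$ satisfy it with probability at most $2^{-r_\tau}$. The signs at different terminal nodes are independent.

Both lists have $\Delta_h\le1/16$. By Markov's inequality, at least half of the $n2^h$ terminal nodes have both empirical distributions within distance $1/4$ of uniform. At such a node, at most a quarter of the rows and a quarter of the columns of $K_\tau$ are missing from the system. Since $K_\tau$ is invertible, $r_\tau\ge2^{h-1}$. Therefore $\sum_\tau r_\tau\ge n4^h/4$. ∎

### 3.5 Putting everything together

**Theorem 1.** *Let $1\le h\le D-2$. Consider a sharing of the covers and weights of $\mathcal E_{T,D}$ in which some party's share has at most $N2^h/16$ bits. Every protocol that computes $\phi_1$ within $2^{-7D}$ has cost*
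$$C\ge\frac{N}{2^{23}\,h^4\,2^h}-3 .$$
*This holds already for integer covers at most $3^D$ and weights in $[-1,1]$. In particular, if some share has at most $s$ bits and $N/16\le s\le T4^D/64$, then $s(C+3)\ge2^{-28}N^2/D^4$.*

*Proof.* Since $N=n2^{h+1}$, we may take $s=n4^h/8$ in the first claim. Put $\lambda=C+3$ and suppose, for a contradiction, that
$$\lambda<\frac{n}{2^{22}h^4}.\tag{1}$$
Let $m_0$ be the power of two in $[256h^2,512h^2)$, and let $m_j=m_02^j$. For $j=0,\dots,h$ we construct $j$-spread distributions $\mu_j,\nu_j$ on lists of length $m_j$ such that
$$\mathrm{adv}_s(g_{m_j};\mu_j,\nu_j)\ge4\cdot2^{-\lambda m_j^2}.\tag{2}$$

*The base case.* Let $\mu_0$ and $\nu_0$ be uniform. By Lemmas 6 and 2, the advantage for a single uniform secret and sample is at least $2^{-(C+2)}$. Applying Lemma 3 $\log_2m_0$ times gives at least $2^{-(C+2)m_0^2}$, which implies (2).

*The inductive step.* Let $j<h$, and apply Lemma 7(2) with $\eta=1/(32h)$. We have $\frac12\sqrt{2^j/m_j}\le1/(32h)$. So under each of $\mu_j$ and $\nu_j$, the event $\Delta_{j+1}\le(j+1)/(16h)$ fails with probability at most
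$$\exp\Big(-\frac{m_j\,n2^j}{512h^2}\Big)=\exp\Big(-\frac{m_j^2\,n}{512h^2m_0}\Big)\le2^{-m_j^2n/(2^{18}h^4)}\le2^{-\lambda m_j^2}.$$
Condition both distributions on this event. It involves only the bits at levels $0,\dots,j$, so the conditioned distributions are $(j+1)$-spread. By Lemma 4 the advantage is still at least $2\cdot2^{-\lambda m_j^2}$.

Let $\mu_{j+1}$ and $\nu_{j+1}$ be the products of the conditioned distributions with themselves. They are $(j+1)$-spread. By Lemma 3 the advantage is at least $16\cdot2^{-\lambda m_{j+1}^2}$, which proves (2) for $j+1$.

*The contradiction.* Comparing (2) for $j=h$ with Lemma 8 gives
$$2\lambda m_0^24^h\ \ge\ n4^h/4-s\ =\ n4^h/8 .$$
Hence $\lambda\ge n/(16m_0^2)>n/(2^{22}h^4)$, contrary to (1). This proves the first claim.

For the last claim, take the least $h\ge1$ with $N2^h/16\ge s$. Then $h\le D-2$ and $2^h\le32s/N$. ∎

**Remark 1.** The conditioning cannot be postponed until all the doubling is done. A list of $m$ secrets is constant on level $0$ with probability about $2^{-mn}$. This is far larger than the final advantage of about $2^{-\lambda m^2}$. In the proof, level $j$ is treated when $m=m_02^j$. At that moment the number $mn2^j$ of bits on the level is proportional to $m^2$, just like the exponent of the advantage.

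## 4 Complexity Analysis

We now give a protocol that meets the lower bound.

**Theorem 2.** *Consider $T$ full path-distinct trees of depth $D$, with cover ratios and weights in $\mathbb F_p$ for a prime $p>D$. For every $0\le h\le D$ there is a perfectly private sharing with at most $2N2^h$ field elements per party, with the following property.*

*Given a public sample and public coefficients $\gamma_i$, the parties can compute additive shares of $\sum_i\gamma_i\phi_i$ with at most $2DT(2^{D-h}-1)$ Beaver multiplications in $D-h$ rounds. The protocol is perfectly secure against any proper semi-honest coalition. It can be repeated indefinitely with fresh triples.*

*Proof.* The parties store additive shares of two kinds of values:

- the product $w_\ell z^B$, for every leaf $\ell$ and every subset $B$ of the last $h$ edges of $P_\ell$;
- the left cover ratio of every node of depth less than $D-h$.

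These are at most $N2^h+T2^{D-h}\le2N2^h$ values.

We attach polynomials $G_v,H_v$ in $t$ to every node. At a leaf, $G_\ell=w_\ell$ and $H_\ell=0$. Let a node $v$ test feature $i$, and let $l,r$ denote its children and also the edges leading to them. Put
$$G_v=q_lG_l+q_rG_r,\qquad H_v=q_lH_l+q_rH_r+\gamma_i\,(o_l-z_l)(G_l-G_r).$$
We have $o_r-z_r=-(o_l-z_l)$. So Lemma 1 shows that $\sum_i\gamma_i\phi_i$ is the sum of $\int_0^1H_v\,dt$ over the roots $v$. Integration is a public linear operation on the coefficients.

At depth $D-h$, every coefficient of $G_v$ and $H_v$ is a public linear combination of the stored products $w_\ell z^B$. The parties compute shares of these coefficients locally.

At each node above that depth, substitute $z_r=1-z_l$. The only products of secret values are then $z_l(G_l-G_r)$ and $z_l(H_l-H_r)$. Both polynomials have at most $D$ coefficients, so the node costs at most $2D$ multiplications. The nodes of one depth are processed in parallel.

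Only Beaver multiplications send messages. They open values masked by fresh uniform field elements, so they reveal nothing about the secret or the stored shares. ∎

The stored products can be computed once, from shares of the ratios and weights, with at most $N2^h$ multiplications. To open a result, the parties first add a fresh sharing of zero. Computing several SHAP values multiplies the online cost by at most their number.

Let $C^*(s)$ be the least $C$ with the following property. For every choice of public splits for $T$ full path-distinct trees of depth $D$, with weights in $[-1,1]$, there is a two-party sharing with shares of at most $s$ bits, and a protocol of cost $C$ that returns any requested SHAP value within $2^{-7D}$.

**Corollary 1.** *There is a factor $\kappa=(D+\log T)^{O(1)}$ such that, whenever $\kappa N\le s\le T4^D/64$,*
$$\frac{N^2}{\kappa s}-3\ \le\ C^*(s)\ \le\ \frac{\kappa N^2}{s}.$$
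*The upper bound is attained by a secure semi-honest protocol. It also holds if the delivery of the triples is counted.*

*Proof.* The lower bound is Theorem 1.

For the upper bound, round each left ratio and each weight to a multiple of $2^{-b}$, and keep the right ratio equal to one minus the left. By induction on the height, this changes the contribution of a tree to $f_S$ by at most $(2D+1)2^{-b}$. So it changes $\phi_i$ by at most $2T(2D+1)2^{-b}$, and $b=O(D+\log T)$ suffices.

For the rounded model, Lemma 1 shows that $D!\,2^{b(D+1)}\phi_i$ is an integer of absolute value at most $2T\,D!\,2^{b(D+1)}$. It is determined by its residue modulo a suitable prime $p$ with $\log p=O(D(D+\log T))$.

Apply Theorem 2 with the largest $h$ such that $2N2^h\lceil\log_2p\rceil\le s$, and open the result. The cost is $O(DN2^{-h}\log p)=O(DN^2\log^2p/s)$. ∎

**Remark 2.** Theorem 1 needs the full threshold. Suppose that only one of three parties may be corrupted. Besides the products $w_\ell z^B$, store the monomials $z^B$ for all $B\subseteq P_v$ and all $v$ of depth $D-h$, using degree-one Shamir shares. Every SHAP value is bilinear in these two families, so additive shares of it can be computed locally. With $h=\lceil D/3\rceil$ this takes only $O(T2^{4D/3})$ field elements.

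## 5 The Exact Threshold for Sublinear Communication

For $h=D$, Theorem 2 uses $4^D$ products per tree and no communication. We now find the optimal constant, for every tree shape.

Fix a tree of depth $D$ whose split nodes test pairwise distinct features, and a prime $p>\max(D,3)$. Put
$$R=\sum_{v\text{ split node}}2^{\mathrm{depth}(v)+1}.$$
For a full tree, $R=\frac23(4^D-1)$. For a tree with one split node at each depth, $R=2^{D+1}-2$.

Take $T$ copies of this tree on disjoint sets of features. Each copy has its own secret weights in $\mathbb F_p$ and its own secret covers, none divisible by $p$.

**Theorem 3.**

1. *There is a perfectly private sharing with $TR$ field elements per party from which additive shares of all SHAP values are computed without communication.*
2. *For every $\epsilon>0$ there is $c>0$, independent of $T$, with the following property. Suppose that some party's share has at most $(1-\epsilon)TR\log_2p$ bits. Then every protocol that computes $\sum_{i\in I}\phi_i\in\mathbb F_p$, for a public sample and a public set $I$ of features, has cost at least $cT-2$.*

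*In particular, under the hypothesis of part 2, producing additive shares of all SHAP values among a fixed number of parties costs $\Omega(T)$ bits as $T\to\infty$.*

*Proof.* We first work with one tree. Let $\bar w_v$ be the weight of the rightmost leaf below $v$. For a split node $v$ with left child $l$, put $w'_v=\bar w_l-\bar w_v$ and $Q_v=P_l$. The quantity $W_{v,S}$ is the sum of its values at the two children of $v$. Telescoping therefore gives
$$f_S=\bar w_{\mathrm{root}}+\sum_vw'_v\,W_{l(v),S},$$
where $l(v)$ is the left child of $v$. The numbers $w'_v$ can be prescribed arbitrarily.

Define
$$\sigma(\theta)=\big(w'_v\,z^B\big)_{v,\ B\subseteq Q_v}\in\mathbb F_p^R .$$
By Lemma 1, $\phi_i=\langle\sigma(\theta),\psi_i(x)\rangle$ for a public vector $\psi_i(x)$. Additive shares of $\sigma(\theta)$ for each tree prove part 1.

We need two spanning properties.

*(a) The vectors $\sigma(\theta)$ span $\mathbb F_p^R$, even if all cover ratios lie in $\{1/3,2/3\}$.* Set $w'_v=1$ for one node $v$, and set the other $w'$ to zero. The ratios on $Q_v$ vary independently over two distinct values. So the vectors $(z^B)_{B\subseteq Q_v}$ span the block of coordinates belonging to $v$.

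*(b) The vectors $\psi_i(x)$ span $\mathbb F_p^R$.* Expand the formula of Lemma 1. The $(v,B)$ entry of $\psi_i(x)$ is zero unless an edge of $Q_v$ tests $i$. In that case it is $o^{Q_v\setminus B}$ times a coefficient $\pm a!\,b!/(a+b+1)!$ with $a+b+1=|Q_v|\le D$, and this coefficient is nonzero modulo $p$.

Suppose that a nonzero vector is orthogonal to every $\psi_i(x)$. Take a deepest $v$ whose block in this vector is nonzero, and let $i$ be the feature of $v$. Only $v$ and its descendants contribute to the inner product with $\psi_i(x)$, and the descendants' blocks are zero. We obtain a nontrivial linear relation among the monomials $o^{Q_v\setminus B}$. This is impossible, since $o$ takes all values in $\{0,1\}^{Q_v}$.

For part 2, choose each tree's weights uniformly and its left ratios uniformly from $\{1/3,2/3\}$. Root cover $3^D$ realizes these ratios. Choose the directions of the sample and the set $I$ uniformly. The required answer is a sum of $T$ independent terms $\langle\sigma,\psi\rangle$, where $\psi=\sum_{i\in I}\psi_i(x)$ within each tree.

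By (a) and (b), the supports of $\sigma$ and $\psi$ both span $\mathbb F_p^R$, and both contain $0$. So all their nontrivial Fourier coefficients have modulus less than $1$. Let $\Sigma_m$ and $\Psi_m$ be the sums of $m$ independent copies of $\sigma$ and $\psi$, with signs $\varepsilon_1,\dots,\varepsilon_m$. Both converge to the uniform distribution. Hence, for an independent copy $\Psi'_m$,
$$\beta_m:=\mathbb E_{\Psi_m,\Psi'_m}\Big|\mathbb E_{\Sigma_m}\,\omega^{\langle\Sigma_m,\Psi_m-\Psi'_m\rangle}\Big|\longrightarrow p^{-R}.$$
Fix a power of two $m$ with $\beta_m\le p^{-(1-\epsilon/2)R}$. This choice does not depend on $T$.

Lemmas 2, 3 and 5, with the independence of the trees, give
$$2^{-2(C+2)m^2}\le p^{(1-\epsilon)TR}\,\beta_m^T\le p^{-\epsilon TR/2}.$$
So part 2 holds with $c=\epsilon R\log_2p/(4m^2)$.

Finally, from additive shares of all SHAP values, one party learns $\sum_{i\in I}\phi_i$ after receiving one field element from each of the others. ∎

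## 6 Conclusion

With public splits and a public sample, a secret-shared ensemble can make predictions silently from storage linear in its size. Explanations are different. For full path-distinct trees under information-theoretic full-threshold privacy, in the worst case, multiplying the storage by a given factor divides the communication by about that factor and no more. This continues until a tree's share is about the square of the tree's size. At near-linear storage, the linear growth of traffic seen in `XorSHAP` is thus unavoidable, even for a single SHAP value.

Our results are asymptotic. We have not optimized the constants or implemented the protocol, and three questions remain open.

- The hard ensemble has about as many features as leaves. We do not know the trade-off when there are far fewer features.
- Theorem 2 assumes that no feature repeats along a path. We do not know whether secure protocols reach $N^2/s$ without this assumption.
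- The lower bound does not apply to computational privacy. Fully homomorphic encryption [Gen09] gives near-linear storage with very little communication. We do not know whether symmetric-key cryptography alone can beat the trade-off at near-linear storage.
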